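\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\title{Non-uniformly Stable Matchings in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A market with ties may have neither a strongly stable matching nor a
super-stable matching. We determine how likely these matchings are to exist
when there are $n$ agents on each side, and every agent gives every agent on
the other side an independent uniform grade from $\{1,\dots,k\}$. We use
Kamiyama's non-uniform stability: each pair independently follows the rule of
super-stability with probability $q$, and that of strong stability otherwise.
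We find the probability of existence up to an error that vanishes as
$n\to\infty$, uniformly in $k$ and $q$. First, for $k\le 2\sqrt n$, it is
$\exp(-nc^2(q+e^{-c})^2)$, where $c=n/k^2$. Next, for $k>2\sqrt n$, it is the
probability that an explicit Poisson process of intervals, whose intensity is
proportional to $n^{3/2}/k$, fails to cover the half-line. Consequently, as $k$
grows, strongly stable matchings disappear at $k\sim\sqrt{2n/\log n}$. They
reappear, together with super-stable matchings, when $k$ has order $n^{3/2}$.
\end{abstract}

\section{Introduction}

Every two-sided market with strict preferences has a stable
matching~\cite{GS62}. When agents rate each other on a finite scale, ties
arise, and one has to decide whether an indifferent agent takes part in a
deviation. Irving~\cite{Irving94} studied two notions in which such an agent
does. Super-stability rules out every deviation by a pair in which nobody
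loses. Strong stability rules out those in which nobody loses and somebody
gains. Kamiyama~\cite{Kamiyama24} unified the two notions by letting the rule
depend on the pair, and called the result non-uniform stability. He showed that
the polynomial-time algorithms, the polyhedral descriptions, and the lattice
structure all survive in this generality.

These results do not tell us whether such a matching should be expected to
exist. Olaosebikan and Manlove~\cite{OM} studied this issue for super-stability
by experiments, in the more general student-project allocation problem, and
asked for the probability of existence. Kamiyama's model suggests a sharper
question. How does this probability depend on the amount of indifference and on
the proportion of pairs that follow each rule? In particular, when does the
choice of the rule matter?

We answer this question asymptotically for complete balanced one-to-one markets
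with independent uniform grades. There are $n$ agents on each side and $k$
grades. Each pair follows the rule of super-stability with probability $q$.
Let $P(n,k,q)$ be the probability that a non-uniformly stable matching exists.
We prove that, as $n\to\infty$, uniformly in $k\ge1$ and $q\in[0,1]$,
\begin{equation}\label{eq:main}
P(n,k,q)=o(1)+
\begin{cases}
\exp\bigl(-nc^2(q+e^{-c})^2\bigr), \quad c=n/k^2, & \text{if } k\le2\sqrt n,\\
\Phi(n^{3/2}/k) & \text{if } k>2\sqrt n.
\end{cases}
\end{equation}
Here $\Phi(\lambda)$ is the probability that $(0,\infty)$ is not covered by a
Poisson process of intervals $[s,t)$ with intensity
$\lambda(st^{-2}+t^{-3})\,ds\,dt$. It lies strictly between $0$ and $1$, and it
tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$.

The formula has three consequences for this model. First, the existence of a
strongly stable matching is not monotone in the amount of indifference. It is
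likely below $k=\sqrt{2n/\log n}$, unlikely from there up to the order
$n^{3/2}$, and likely again beyond that order. Second, the two rules behave
very differently on coarse scales, but not on fine scales. A proportion
$q\gg1/(\sqrt n\log n)$ of pairs following the rule of super-stability destroys
the whole first phase. For $k>2\sqrt n$, with high probability either every
assignment of rules to pairs admits a solution or none does. Third, a matching
is super-stable exactly when it is stable however the ties are
broken~\cite{IMS00}. Thus, the grades certify with high probability that some
matching is stable for the underlying strict preferences if and only if they
have $\frac32\log_2n+\omega(1)$ bits.

In Section~\ref{sec:coarse}, we prove the first line of \eqref{eq:main} by
showing that a path with two edges is essentially the only obstruction. In
Section~\ref{sec:intervals}, we study $\Phi$. In Section~\ref{sec:fine}, we
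prove the second line. There the obstruction is global: each relevant tie keeps
the proposal algorithm from halting during an interval of time, and a solution
is found when these intervals leave a gap. Finally, in
Section~\ref{sec:thresholds}, we read off the thresholds.

\subsection{Related work}

For random strict preferences, Wilson~\cite{Wilson72}, Knuth~\cite{Knuth97},
and Knuth, Motwani, and Pittel~\cite{KMP90} analyzed proposal algorithms by
comparing proposals with independent draws. Pittel~\cite{Pittel89,Pittel92}
used an integral formula of Knuth to estimate the expected number of stable
matchings, and to prove that the product of the average ranks of the two sides
is close to $n$ in every stable matching. Section~\ref{sec:fine} adapts both
methods. Unbalanced markets were studied in \cite{AKL17,Pittel17}, and we do
not treat them. Pittel and Irving~\cite{PI94} bounded the probability that a
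random roommates instance with strict preferences is solvable. We know of no
earlier threshold or limit law for the existence of strongly stable or
super-stable matchings.

Perfect matchings appear in a random bipartite graph at average degree
$\log n$~\cite{ER64}. Bollob\'as and Frieze~\cite{BF85} showed for random
graphs that half of this density suffices once isolated vertices are excluded,
the obstruction being two leaves with a common neighbor.
Section~\ref{sec:coarse} builds on this idea. Covering a line by Poisson
intervals goes back to Mandelbrot~\cite{Mandelbrot72} and Shepp~\cite{Shepp72}.
On the algorithmic side, Kamiyama~\cite{Kamiyama26} extended non-uniform
stability to matroid constraints.

\section{Preliminaries}

\subsection{Setting}

Let $G=(V,E)$ be the complete bipartite graph with sides $V_1,V_2$ of size $n$.
We write an edge as $(v,w)$ when $v\in V_1$ and $w\in V_2$, and as $\{v,w\}$
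when the sides are irrelevant. Each vertex $v$ gives each vertex $w$ on the
other side a \emph{grade} $g_v(w)\in[k]:=\{1,\dots,k\}$. Smaller grades are
better, equal grades mean indifference, and any partner is better than none.
The grades are independent and uniform. Independently of the grades and of the
other edges, each edge is put into $E_1$ with probability $q$, and into $E_2$
otherwise.

\subsection{Non-uniform stability}

For a matching $\mu$, the \emph{level} $\ell_\mu(v)$ is the grade that $v$
gives to its partner, or $\infty$ if $v$ is unmatched. An edge
$\{v,w\}\notin\mu$ \emph{weakly blocks} $\mu$ if $g_v(w)\le\ell_\mu(v)$ and
$g_w(v)\le\ell_\mu(w)$. It \emph{strongly blocks} $\mu$ if, moreover, at least
one of these inequalities is strict. Following~\cite{Kamiyama24}, we call $\mu$
\emph{non-uniformly stable} if it is weakly blocked by no edge of $E_1$ and
strongly blocked by no edge of $E_2$. The cases $E_1=E$ and $E_2=E$ are
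super-stability and strong stability, respectively. For every partition,
super-stability implies non-uniform stability, which implies strong stability.
A strongly stable matching in $G$ is perfect.

\subsection{Notation}

Logarithms are natural unless a base is shown. Define
\[
c:=n/k^2,\qquad \theta:=nc^2(q+e^{-c})^2,\qquad \lambda:=n^{3/2}/k.
\]
We regard $k$ and $q$ as arbitrary functions of $n$, so our limit statements
are uniform in $k$ and $q$. We may pass to subsequences in proving them, and
$n$ is always sufficiently large. An event holds \emph{w.h.p.}\ if its
probability tends to $1$. We write $\tO(x)$ for a quantity bounded by
$x(\log n)^{O(1)}$. We use Chernoff bounds and the method of factorial moments
as in~\cite{JLR00}, and standard properties of Poisson processes as
in~\cite{LP17}. We also need the following observation.

\begin{lemma}\label{lem:adapted}
Let $B_1,B_2,\dots$ be events adapted to a filtration $(\mathcal F_i)$, and
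assume that $\sum_i\Pr(B_i\mid\mathcal F_{i-1})\le\eta$ always holds. Given the
history up to a stopping time, a later event $B_i$ occurs with probability at
most $\eta$. At least $m$ of the events occur with probability at most
$\eta^m$.
\end{lemma}
\begin{proof}
The conditional expectation of the number of later occurrences is at most
$\eta$. For the second statement, apply this at the start and after each
occurrence.
\end{proof}

\section{Coarse Scales}\label{sec:coarse}

In this section, we assume that $k\le2\sqrt n$, that is, $c\ge1/4$.

\begin{theorem}\label{thm:coarse}
If $k\le2\sqrt n$, then $P(n,k,q)=e^{-\theta}+o(1)$.
\end{theorem}

An edge is \emph{top} if both of its grades are $1$. This has probability
$r:=1/k^2=c/n$. Let $H$ be the graph on $V$ formed by the top edges, and let
$H_1$ be the set of top edges in $E_1$. A \emph{leaf} is a vertex of degree one
in $H$. Let $Z$ be the set of isolated vertices of $H$.

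\begin{lemma}\label{lem:necessary}
Let $\mu$ be a non-uniformly stable matching.
\begin{description}
\item[(A1)] We have $H_1\subseteq\mu$, and every vertex outside $Z$ has level
$1$.
\item[(A2)] If $\{v,z\}\in\mu$, then $g_z(v)\le g_z(v')$ for every $v'$ with
$g_{v'}(z)=1$.
\end{description}
\end{lemma}
\begin{proof}
A top edge outside $\mu$ weakly blocks $\mu$, and it strongly blocks $\mu$
unless both ends have level $1$. This proves (A1). If (A2) fails, then
$\{v',z\}$ strongly blocks $\mu$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\theta\to\infty$, then w.h.p.\ there is no non-uniformly stable matching.
\end{lemma}
\begin{proof}
We may assume that $nc^2q^2\to\infty$ or $nc^2e^{-2c}\to\infty$. In the first
case, each vertex of $V_2$ independently meets two edges of $H_1$ with
probability $\Omega(\min\{1,c^2q^2\})$. Thus, w.h.p.\ some vertex does, and
(A1) cannot hold.

In the second case, $c\le\log n$. Fix $X\subseteq V_1$ of size
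$\lfloor n/2\rfloor$, and expose the grades on all edges meeting $X$. For
$w\in V_2$, let $b_w$ be the minimum of $g_w(v')$ over the vertices $v'\in X$
with $g_{v'}(w)=1$. If there is no such vertex, let $b_w:=k$. Then
$\Pr(b_w>g)\le e^{-gc/3}$. Hence $B:=r\sum_w(b_w-1)$ satisfies
$\Ex B\le c/(e^{c/3}-1)\le3$. By Markov's inequality, it suffices to treat the
outcomes with $B\le K$, for each fixed $K$.

Let $v\in V_1\setminus X$. Call $w$ \emph{available} to $v$ if $g_v(w)=1$ and
$g_w(v)\le b_w$. Say that $v$ is \emph{bound} to $w$ if $(v,w)$ is top and no
other vertex is available to $v$. By Lemma~\ref{lem:necessary}, this edge then
belongs to every non-uniformly stable matching. For different $w$, these events
are disjoint, and each has probability at least $\pi/n$, where
\[
\pi:=c\prod_{w\in V_2}(1-rb_w)\ge c\,e^{-(1+1/k)(c+B)}=\Omega(ce^{-c}).
\]
Here we used $rb_w\le1/k$ and $c/k=o(1)$. Different vertices $v$ behave
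independently. After thinning, each $v$ is bound to a uniform vertex of $V_2$
with probability $\pi$. Since $n\pi/\sqrt n\to\infty$, the birthday estimate
shows that w.h.p.\ two vertices are bound to the same vertex. No matching
contains both edges.
\end{proof}

For the remaining lemmas of this section, assume that
$\theta\to\theta_0<\infty$. Since $c\ge1/4$, we have
\begin{equation}\label{eq:critical}
ce^{-c}=O(n^{-1/2}),\qquad cq=O(n^{-1/2}),\qquad c\ge\tfrac12\log n.
\end{equation}
A \emph{fork} is a path of two edges in $H$ such that each of its edges belongs
to $H_1$ or has a leaf as an end.

\begin{lemma}\label{lem:forks}
The probability that there is no fork tends to $e^{-\theta_0}$.
\end{lemma}
\begin{proof}
Define $x:=c(q+e^{-c})=\sqrt{\theta/n}$. Fix a forest in $G$ with $m=O(1)$
edges. Require $m-i$ specified edges to lie in $H_1$. Require each other edge
to lie in $H\setminus H_1$, with a specified pendant end being a leaf. The
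probability of this event is
\[
(rq)^{m-i}\bigl(r(1-q)\bigr)^i(1-r)^{in-O(1)},
\]
where the last factor is absent if $i=0$. This factor is always $O(e^{-ic})$,
and it is $(1+o(1))e^{-ic}$ if $c\le\log n$. If $c>\log n$, then
$ce^{-c}=o(n^{-1/2})$, and the terms with $i>0$ are negligible below. Since $G$
has $(1+o(1))n^3$ paths of two edges, the expected number of ordered $j$-tuples
of vertex-disjoint forks tends to $\theta_0^j$.

Now consider $j$ distinct forks that are not vertex-disjoint. The spanning
trees of the components of their union have $m_1,m_2,\ldots\ge2$ edges, and one
of them has at least three edges. Each of the $O(1)$ possible shapes
contributes $O(\prod_i nx^{m_i})=o(1)$ to the $j$th factorial moment. Thus, the
number of forks converges to the Poisson distribution with mean $\theta_0$.
\end{proof}

For $z\in Z$, define $N(z):=\{v\mid g_v(z)=1,\ g_z(v)=2\}$.

\begin{lemma}\label{lem:isolated}
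The following statements hold w.h.p.
\begin{description}
\item[(B1)] $N(z)\ne\emptyset$ for every $z\in Z$.
\item[(B2)] $\{v,z\}\in E_2$ for every $z\in Z$ and every $v\in N(z)$.
\item[(B3)] No edge with both ends in $Z$ has both grades at most $2$.
\end{description}
\end{lemma}
\begin{proof}
If $k=1$, then $Z=\emptyset$. Otherwise, the expected numbers of violations are
$O(ne^{-2c})$, $O(ncqe^{-c})$, and $O(nce^{-2c})$, respectively. All are
$O(\theta/c)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:fork_no}
W.h.p., if there is a fork, then there is no non-uniformly stable matching.
\end{lemma}
\begin{proof}
Choose a fork as a function of $H$ and $H_1$, and let $\mu$ be non-uniformly
stable. One edge of the fork is not in $\mu$. By (A1), this edge has a leaf $v$
as an end, and the partner $z$ of $v$ satisfies $g_v(z)=1$. Since $\{v,z\}$ is
not top, (A2) gives $z\in Z$. In particular, $k\ge2$. Now (A2) and (B1) give
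$v\in N(z)$. Given $H$ and $H_1$, this has probability $1/(k^2-1)$ for fixed
$v$ and $z$. The fork has two ends, so the total probability is at most
$2\Ex|Z|/(k^2-1)=O(ce^{-c})=o(1)$.
\end{proof}

The converse is proved in the next subsection.

\begin{lemma}\label{lem:fork_yes}
W.h.p., if there is no fork, then there is a non-uniformly stable matching.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
We may assume that $\theta$ has a limit in $[0,\infty]$. If the limit is
infinite, apply Lemma~\ref{lem:large}. Otherwise, apply Lemmas~\ref{lem:forks},
\ref{lem:fork_no}, and~\ref{lem:fork_yes}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fork_yes}}

By \eqref{eq:critical}, $\Ex|Z|=o(\sqrt n)$, and the expected numbers of leaves
and of edges of $H_1$ are $O(\sqrt n)$. Let $V(H_1)$ be the set of ends of the
edges of $H_1$. For each $z\in Z$, choose $\varphi(z)$ uniformly from
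$N(z)\setminus Z$. If this set is empty, choose it uniformly from the
non-isolated vertices on the side opposite to $z$. Define
\[
F:=H_1\cup\{\{z,\varphi(z)\}\mid z\in Z\},
\]
and obtain $H'$ from $H$ by deleting the ends of the edges of $F$.

\begin{claim}\label{cl:hall}
W.h.p., if there is no fork, then $F$ is a matching and $H'$ has a perfect
matching.
\end{claim}
\begin{proof}
The statement depends only on $H$, $H_1$, and $\varphi$. Given $H$ and $H_1$,
the vertices $\varphi(z)$ are independent, because they depend on disjoint sets
of edges. By symmetry, each is uniform among the non-isolated vertices of its
side. At a cost of $|Z|^2/n$ in total variation, we may take it to be uniform
on the whole side. Thus, we may assume that the values of $\varphi$ are read in
order from two sequences of independent uniform vertices, one for each side,
which are independent of $H$ and $H_1$. By the expectations above, w.h.p.\
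$\varphi$ is injective and avoids $Z$, $V(H_1)$, and the neighbors of leaves.
If there is no fork, then $H_1$ is a matching, and hence so is $F$.

Let $Q$ consist of $V(H_1)$ and the first $\lceil\sqrt n\rceil$ terms of both
sequences. W.h.p., $\varphi(Z)\subseteq Q$ and $|Q|\le\rho:=\sqrt n\log n$. In
the estimates below, we condition only on $H_1$ and the two sequences, with
$|Q|\le\rho$. The edges outside $H_1$ are then top independently with
probability $r'\in[(1-q)r,r]$.

The two sides of $H'$ have the same size. Suppose that $H'$ has no perfect
matching. Let $A$ be a smallest set, on either side, that violates Hall's
condition. Put $s:=|A|$, and let $B$ be its neighborhood in $H'$. By
minimality, $|B|=s-1$, and each vertex of $B$ has at least two neighbors in
$A$. The complement of $B$ in its side of $H'$ also violates Hall's condition,
so $s\le(n+1)/2$. The set $A$ avoids $V(H_1)$, and all its neighbors in $H$ lie
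in $B\cup Q$.

If $s=1$, then the vertex in $A$ is not isolated in $H$. It is not a leaf
either, since its neighbor would lie in $\varphi(Z)$, which we excluded, or in
$V(H_1)$, which gives a fork. So it has two neighbors in $Q$ and none outside
$Q$. If $s=2$, then, since $A\cup B$ does not form a fork, a vertex of $A$ has
a neighbor in $Q\setminus B$. The expected numbers of these two configurations
are at most
\[
2n(\rho r)^2e^{-0.9c}=2c^2(\log n)^2e^{-0.9c}
\quad\text{and}\quad
2n^3r^2(\rho r)e^{-1.8c}=2c^3\rho e^{-1.8c}.
\]
Both are $o(1)$ by \eqref{eq:critical}. For $s\ge3$, the expected number of
pairs $(A,B)$ is at most
\[
2\binom ns\binom n{s-1}(sr)^{2s-2}e^{-r's(n-s-\rho)}
\le n\bigl(e^2c^2e^{-r'(n-s-\rho)}\bigr)^s .
\]
If $s\le n/20$, then $r'(n-s-\rho)\ge0.9c$, and the bound is at most
$n^{1-0.4s}$. Otherwise, $r'(n-s-\rho)\ge0.4c$, and it is at most $n^{1-0.1s}$.
The sum over $s\ge3$ is $o(1)$.
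\end{proof}

Assume (B1)--(B3), and let $\mu$ be the union of $F$ and a perfect matching of
$H'$. By (B1) and (B3), $\varphi(z)\in N(z)$ for every $z\in Z$. Thus, the
vertices of $Z$ have level $2$, and all other vertices have level $1$. Consider
an edge that weakly blocks $\mu$. By (B3), it has at most one end in $Z$. If it
has none, then it is top, and it lies in $E_2$ because $H_1\subseteq\mu$. If it
has an end $z\in Z$, then its other end is in $N(z)$, and it lies in $E_2$ by
(B2). In both cases, the grades of the edge equal the levels of its ends, so it
does not strongly block $\mu$. Hence $\mu$ is non-uniformly stable. \qed

\section{Random Intervals}\label{sec:intervals}

For $\lambda>0$, let $\Pi_\lambda$ be the Poisson process on
$\{(s,t)\mid0<s<t<\infty\}$ with intensity
\begin{equation}\label{eq:intensity}
\lambda\Bigl(\frac{s}{t^2}+\frac1{t^3}\Bigr)\,ds\,dt.
\end{equation}
We identify $(s,t)$ with the interval $[s,t)$. Let $\Phi(\lambda)$ be the
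probability that $\Pi_\lambda$ does not cover $(0,\infty)$. For $a\ge1$, let
$\Phi_a(\lambda)$ be the probability that it does not cover $[1/a,a]$. Recall
the Bessel function
$K_1(\lambda)=\frac12\int_0^\infty e^{-\lambda(s+1/s)/2}\,ds$, which is
$O(\lambda^{-1/2}e^{-\lambda})$ as $\lambda\to\infty$.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is non-increasing, and
\[
e^{-\lambda}\le\Phi_a(\lambda)\le\Phi(\lambda)
\le\Phi_a(\lambda)+6e^{-\lambda a/2},\qquad
\Phi(\lambda)\le3\lambda K_1(\lambda),\qquad \Phi(\lambda)<1.
\]
\end{lemma}
\begin{proof}
Monotonicity follows by superposition. By \eqref{eq:intensity}, the number of
intervals containing $u$ has mean $\lambda(u+1/u)/2$. Taking $u=1$ gives the
lower bound. The left ends have intensity $\lambda(1+s^{-2}/2)\,ds$, and the
right ends have intensity $\lambda(1/2+t^{-2})\,dt$.

If a point $u>b$ is uncovered, then the first left end after $u$ is covered by
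no other interval. By the Mecke equation, the expected number of such left ends
in $(b,\infty)$ is
\[
\int_b^\infty\lambda\Bigl(1+\frac1{2s^2}\Bigr)e^{-\lambda(s+1/s)/2}\,ds.
\]
This equals $3\lambda K_1(\lambda)$ for $b=0$, and it is at most
$3e^{-\lambda a/2}$ for $b=a$. If $u<1/a$ is uncovered, then so is the last
right end in $(0,u]$. The substitution $t=1/s$ gives the same bound
$3e^{-\lambda a/2}$ for this event.

Finally, choose $a$ with $6e^{-\lambda a/2}<1$. With positive probability, all
points outside $[1/a,a]$ are covered. With positive probability, one interval
contains $[1/a,a]$. Both events are increasing, so the Harris--FKG inequality
gives $\Phi(\lambda)<1$.
\end{proof}

\section{Fine Scales}\label{sec:fine}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:fine}
Assume that $k>2\sqrt n$. The probability that a super-stable matching exists
and the probability that a strongly stable matching exists are both
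$\Phi(\lambda)+o(1)$. Hence $P(n,k,q)=\Phi(\lambda)+o(1)$. Moreover, w.h.p.\ a
non-uniformly stable matching exists either for all partitions $(E_1,E_2)$ of
$E$ or for none.
\end{theorem}

Define $L:=(\log n)^2$ and $a:=L^3$. For a perfect matching $\mu$, let $R(\mu)$
be the number of edges $(v,w)$ with $g_v(w)\le\ell_\mu(v)$. We first locate the
strongly stable matchings up to logarithmic factors.

\begin{lemma}\label{lem:moment}
Assume that $k>2\sqrt n$. If $\lambda\ge L$, then w.h.p.\ there is no strongly
stable matching. If $\lambda\ge1/L$, then w.h.p.\ every strongly stable
matching $\mu$ satisfies
\[
n^{3/2}/(3L^2)<R(\mu)<3L^2n^{3/2}.
\]
\end{lemma}
\begin{proof}
Fix a perfect matching $\{(v_i,w_i)\mid i\in[n]\}$, and condition on the levels
$\alpha_i$ of $v_i$ and $\beta_j$ of $w_j$. The edges $(v_i,w_j)$ with $i\ne j$
strongly block independently, with probabilities $(\alpha_i\beta_j-1)/k^2$.
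Thus, the probability that the matching is strongly stable and
$\sum_i\alpha_i=A$ is at most
\[
\frac{e^{(n-1)c}}{k^{2n}}\sum_\alpha\prod_{j=1}^n\sum_{\beta\ge1}
e^{-\beta(A-\alpha_j)/k^2}
\le e^{(n-1)(c-A/(2k^2))}\sum_\alpha\prod_{j=1}^n\frac1{A-\alpha_j}.
\]
Here $\alpha$ ranges over the positive integer vectors with sum $A$, and we
used $1/(e^x-1)\le e^{-x/2}/x$. At most one index has $\alpha_j>A/2$, and it
satisfies $A-\alpha_j\ge n-1$. For the others,
$(1-\alpha_j/A)^{-1}\le e^{2\alpha_j/A}$. So the last product is at most
$e^2A^{1-n}/(n-1)$. The number of vectors $\alpha$ is
\[
\binom{A-1}{n-1}\le\frac{A^{n-1}}{(n-1)!}\,e^{-n(n-1)/(2A)}.
\]
Write $A=uk\sqrt n$, and sum over the $n!$ perfect matchings. The expected
number of strongly stable matchings with this value of $A$ is at most
\[
2e^2\exp\Bigl(-(n-1)\sqrt c\,\Bigl(\frac{u+1/u}2-\sqrt c\Bigr)\Bigr)
\le2e^2e^{-\lambda(u+1/u)/8},
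\]
because $\sqrt c<1/2$ and $\lambda=n\sqrt c$. If $\lambda\ge1/L$, then $A$
takes at most $nk\le Ln^{5/2}$ values. Hence w.h.p.\ every strongly stable
matching has $\lambda(u+1/u)<L$. This is impossible if $\lambda\ge L$, and in
any case it gives $L^{-2}<u<L^2$.

By Chernoff bounds, w.h.p., for all $v\in V_1$ and $g\in[k]$, the number of $w$
with $g_v(w)\le g$ is between $ng/(2k)-L$ and $2ng/k+L$. Then $R(\mu)$ is
between $un^{3/2}/2-nL$ and $2un^{3/2}+nL$.
\end{proof}

Next, we consider Algorithm~\ref{alg}, which is a version of Irving's algorithm
for super-stability~\cite{Irving94}. A \emph{tier} of $v\in V_1$ is a non-empty
set of the form $\{w\mid g_v(w)=g\}$. The \emph{grade} of a proposal from $v$
to $w$ is $g_w(v)$. A proposal is \emph{held} if its grade is strictly smaller
than that of every other proposal made to the same vertex so far. A vertex of
$V_1$ is \emph{free} if none of its proposals is held. An iteration of the loop
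is called a \emph{round}.

\begin{algorithm}[ht]
\While{some vertex of $V_1$ is free}{
Let $v$ be the first free vertex in a fixed order.\\
If $v$ has used all its tiers, then \textbf{fail}.\\
Let $v$ propose to all vertices of its best unused tier.
}
Output the set of held proposals.
\caption{Proposal algorithm}\label{alg}
\end{algorithm}

A \emph{mixed tie} occurs if, after some round, two proposals attain the best
grade received by some vertex, and one of them comes from a tier of size at
least two.

\begin{lemma}\label{lem:algorithm}
Algorithm~\ref{alg} has the following properties.
\begin{description}
\item[(C1)] A free vertex exists if and only if some vertex of $V_2$ holds no
proposal or two proposals of the same round are held.
\item[(C2)] An output $\sigma$ is a super-stable matching, and $R(\sigma)$ is
the number of proposals made.
\item[(C3)] If $j$ rounds are executed without a mixed tie, then $R(\mu)\ge j$
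for every strongly stable matching $\mu$.
\end{description}
\end{lemma}
\begin{proof}
A proposal that is not held is never held later. Thus, the held proposals of
one vertex of $V_1$ belong to one round. Each vertex of $V_2$ holds at most one
proposal, and $|V_1|=|V_2|$. This gives (C1), and shows that an output $\sigma$
is a perfect matching. The proposals are exactly the edges $(v,w)$ with
$g_v(w)\le\ell_\sigma(v)$. Those outside $\sigma$ have
$g_w(v)>\ell_\sigma(w)$. This proves (C2).

For (C3), we show by induction on the rounds that every proposal $(v,w)$ has
$g_v(w)\le\ell_\mu(v)$, and that all proposals in $\mu$ are held. A free vertex
has not yet proposed to its partner in $\mu$, so its next round preserves the
first statement. Suppose that a proposal $(v,w)\in\mu$ is not held after this
round. Let $(v',w)$ be a best proposal among the others made to $w$. Then
$g_w(v')\le\ell_\mu(w)$ and $g_{v'}(w)\le\ell_\mu(v')$. Strong stability forces
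two equalities. So both proposals are best at $w$, and the tier of $v'$
containing $w$ also contains the partner of $v'$. This is a mixed tie.
\end{proof}

For $\lambda\le L$, we compare the algorithm with the following system of
independent random variables. Define
\[
p:=\frac n{2k}=\tO(n^{-1/2}),\qquad \delta:=n^{-1/4},\qquad
\gamma:=\frac{\lceil kaL/\sqrt n\rceil}k=\tO(n^{-1/2}).
\]
Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate $n^{3/2}$ on
$(0,\infty)$. We call $\tau_j$ the \emph{time} of round $j$, whether or not the
algorithm executes this round. Let $U_j$ be uniform on $[0,1]$. Round $j$ is
\emph{single} if $U_j>(1+\delta)p$, \emph{double} if
$\delta p<U_j<(1-\delta)p$, and \emph{exceptional} otherwise. In these three
cases, it carries one, two, and five \emph{draws}, respectively. A draw is an
independent uniform pair $(w,g)\in V_2\times[k]$, and we say that it is at $w$
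and has grade $g$. A draw is single if its round is single. A grade, and a draw
or a proposal with this grade, is \emph{good} if the grade is at most
$\gamma k$.

Let $\mathcal I$ be the family of the following intervals $[s,t)$, where we
keep only those with $s\le a$ and $s<t\le\infty$.
\begin{description}
\item[Type 1.] For $w\in V_2$ and a good grade $g$, let $s$ be the time of the
second single draw equal to $(w,g)$. Let $t$ be the time of the first single
draw at $w$ with grade less than $g$.
\item[Type 2.] For a double round with good draws $(w,g)$ and $(w',g')$, let
$s$ be its time. Let $t$ be the time of the first single draw that is at $w$
with grade at most $g$, or at $w'$ with grade at most $g'$.
\end{description}
In both cases, ``first'' is counted from time $0$. The two types correspond to
the two alternatives in (C1). Let $\mathcal U$ be the event that $\mathcal I$
does not cover $[1/a,a]$. The next two lemmas are proved in the subsections
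below.

\begin{lemma}\label{lem:poisson}
If $\lambda\le L$, then $\Pr(\mathcal U)=\Phi_a(\lambda)+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:coupling}
If $\lambda\le L$, then the grades can be coupled with the above system so that
the following statements hold w.h.p.
\begin{description}
\item[(D1)] Up to time $a$, Algorithm~\ref{alg} does not fail, no round has
more than five proposals, and no mixed tie occurs.
\item[(D2)] Let $u\in[1/a,a]$ be any point such that all rounds up to time $u$
are executed. After these rounds, a free vertex exists if and only if
$\mathcal I$ covers $u$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
If $\lambda\ge L$, then $\Phi(\lambda)=o(1)$, and Lemma~\ref{lem:moment}
applies. Assume that $\lambda\le L$. By Lemma~\ref{lem:phi},
$\Phi(\lambda)-\Phi_a(\lambda)\le\min\{1-e^{-\lambda},6e^{-\lambda a/2}\}=o(1)$.
Thus, $\Pr(\mathcal U)=\Phi(\lambda)+o(1)$. Below we ignore events of
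probability $o(1)$.

If $\mathcal U$ occurs, then by (D1) and (D2), the algorithm produces an output
by time $a$. By (C2), a super-stable matching exists. If $\lambda<1/L$, then
$\Phi(\lambda)=1-o(1)$, and nothing more is needed.

Let $\lambda\ge1/L$, and suppose that a strongly stable matching exists. There
are at least $an^{3/2}/2$ times $\tau_j\le a$. By (D1), (C3), and
Lemma~\ref{lem:moment}, fewer than $3L^2n^{3/2}$ of these rounds are executed.
So the algorithm outputs a matching $\sigma$ after a round with time $u\le a$.
At most $10n^{3/2}/a$ proposals are made before time $1/a$, whereas
$R(\sigma)>n^{3/2}/(3L^2)$. By (C2), $u\ge1/a$. Now (D2) shows that
$\mathcal U$ occurs.

This proves the first statement. The others follow because non-uniform
stability lies between super-stability and strong stability for every
partition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}

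For the different pairs $(w,g)$, the single draws form independent Poisson
processes of rate $h=(1-O(p))\sqrt n/k$. They are independent of the double
rounds. Note that
\[
nh=(1-O(p))\lambda,\qquad h=\tO(1/n),\qquad \gamma kh=(1+o(1))aL.
\]

Let $X_w$ be the number of intervals of Type~1 from $w$. Each requires two
draws with the same good grade by time $a$. Thus,
\[
\Ex X_w\le\gamma k(ha)^2=\tO(1/n),\qquad
\Ex[X_w(X_w-1)]\le\bigl(\gamma k(ha)^2\bigr)^2=\tO(1/n^2).
\]
A point process with $X$ points is within total variation distance
$O(\Ex[X(X-1)]+(\Ex X)^2)$ of the Poisson process with the same mean measure.
To see this, erase it when $X\ge2$, and compare a Bernoulli variable with a
Poisson variable. The vertices $w$ are independent. Hence the intervals of
Type~1 are within distance $\tO(1/n)$ of a Poisson process, whose density for
$s\le a$ and $s<t<\infty$ is
\[
f_1(s,t)=nh^2se^{-hs}\sum_{g=1}^{\gamma k}(g-1)h\,e^{-(g-1)ht}.
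\]

The expected number of double rounds with two good draws by time $a$ is at most
$an^{3/2}p\gamma^2=\tO(1)$. Condition on all double rounds. W.h.p.\ the draws
of these particular rounds are at distinct vertices, at most $n^{0.1}$ in
number. Their values $t$ are then independent and exponential with rates
$(g+g')h$. For the purpose of defining Type~1, replace the single draws at
these vertices by independent copies. This changes $\mathcal I$ with
probability $\tO(n^{-0.9})$, and makes the two types independent. By the
marking theorem, $\mathcal I$ is therefore within distance $o(1)$ of a Poisson
process with density $f_1+f_2$ for finite $t$, where
\[
f_2(s,t)=n^{3/2}(1-2\delta)p\,k^{-2}
\sum_{g,g'=1}^{\gamma k}(g+g')h\,e^{-(g+g')ht}.
\]

Let $1/a\le t\le\sqrt n$ and $x:=ht$. Then $x=\tO(n^{-1/2})$ and
$\gamma kx\ge L/2$. So the sums of $e^{-gx}$ and of $ge^{-gx}$ over
$1\le g\le\gamma k$, or over $1\le g<\gamma k$, are $(1+O(\delta))/x$ and
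$(1+O(\delta))/x^2$, respectively. It follows that
\[
f_1(s,t)=(1+O(\delta))\frac{\lambda s}{t^2},\qquad
f_2(s,t)=(1+O(\delta))\frac{\lambda}{t^3}.
\]
The measure \eqref{eq:intensity} has mass $\tO(1)$ on $\{s\le a,\ t\ge1/a\}$,
so the total error in this range of $t$ is $\tO(\delta)$. On
$\{s\le a,\ t>\sqrt n\}$, it has mass $\tO(n^{-1/2})$. The two types have mass
at most $nh^2a^2(1+1/(h\sqrt n))$ and $an^{3/2}p/(kh\sqrt n)^2$ there,
including $t=\infty$. These are also $\tO(n^{-1/2})$. Thus, $\mathcal I$ and
$\Pi_\lambda$ can be coupled so that w.h.p.\ the same intervals meet $[1/a,a]$.
\qed

\subsection{Proof of Lemma~\ref{lem:coupling}}

Define $T:=\lceil2an^{3/2}\rceil$ and $D:=\lceil n^{2/3}\rceil$. W.h.p.\
$\tau_T>a$, so we consider only the first $T$ rounds and their draws.

We expose the grades as the algorithm needs them. Suppose that $v$ is the
proposer in round $j$. We sample the size $S$ of its next tier by declaring
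that $S\ge i$ exactly when $U_j\le\Pr(S\ge i\mid\text{past})$. We then sample
the grade that $v$ gives to this tier from its conditional distribution. We
\emph{abort} the simulation before the proposals of this round in any of the
following cases.
\begin{description}
\item[(E1)] The vertex $v$ has already used $D$ tiers.
\item[(E2)] We have $S>5$, or the grade of the tier exceeds $kn^{-0.3}$.
\item[(E3)] Some vertex has received more than $20T/n$ proposals.
\end{description}

\begin{claim}\label{cl:size}
In the simulation, $S=1$ in every single round and $S=2$ in every double round.
\end{claim}
\begin{proof}
Since we have not aborted earlier, $v$ has $m\ge n-5D$ vertices left. Their
grades from $v$ are independent and uniform on $K\ge(1-n^{-0.3})k$ values. For
$i\in\{2,3\}$,
\[
\Ex\binom Si=\binom miK^{-i}\sum_{y=1}^K\Bigl(\frac yK\Bigr)^{m-i}
=\binom miK^{1-i}\Bigl(\frac1{m-i+1}+O(1/K)\Bigr).
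\]
Thus, $\Pr(S\ge3)=O(p^2)$ and
$\Pr(S\ge2)=\Ex\binom S2-O(\Ex\binom S3)=(1+O(n^{-0.3}))p$. Both $p^2$ and
$n^{-0.3}p$ are $o(\delta p)$.
\end{proof}

So a round that is not aborted has at least $S$ draws, and we use the first $S$
of them in order. For a draw $(w,g)$, the vertex $v$ proposes to $w$, unless it
has already done so. In that case, the proposal is \emph{redirected} from $w$
to a uniform vertex to which $v$ has not yet proposed. In either case, the
proposal gets grade $g$. Given the past, the recipient is uniform among at
least $n/2$ remaining vertices, and the grade is independent and uniform.
Hence the simulation has the correct distribution. When it ends, we sample the
unexposed grades from their conditional distribution.

\begin{claim}\label{cl:abort}
W.h.p.\ the simulation is not aborted.
\end{claim}
\begin{proof}
The expected number of tiers of size at least six is at most $n^7/k^5=o(1)$.
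W.h.p.\ every $v\in V_1$ gives a grade at most $kn^{-0.3}$ to at least
$n^{0.7}/2>5(D+1)$ vertices. This excludes (E2). The number of proposals to a
vertex is dominated by a binomial variable with parameters $5T$ and $2/n$. A
Chernoff bound excludes (E3).

Call a proposal \emph{excellent} if its grade is at most $kn^{-0.6}$. W.h.p.\
there are at most $n^{0.91}$ excellent proposals, and we disregard any later
ones. Since $Dn^{-0.6}\ge n^{1/15}$, w.h.p.\ every vertex that makes $D$
proposals makes at least $20$ excellent ones.

Fix $v$, and mark its first $20$ excellent proposals. A \emph{collision} is a
marked proposal to a vertex that has already received an excellent proposal, or
an excellent proposal to a vertex that has already received a marked one.
Expose the grade of each proposal before its recipient. The conditional
probabilities of a collision then sum to at most
$2\cdot20\cdot n^{0.91}\cdot2/n=80n^{-0.09}$. By Lemma~\ref{lem:adapted}, the
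probability of $20$ collisions is $O(n^{-1.8})$. A marked proposal that is not
held causes a collision at its recipient, and the recipients of the marked
proposals are distinct. By a union bound over $v$, w.h.p.\ no vertex is free
after using $D$ tiers. This excludes (E1).
\end{proof}

When a good proposal is redirected from $w$ to $w'$, we say that it
\emph{spoils} $w$ and $w'$. Fix $w$. At most $20T/n+1$ vertices propose to $w$,
and each makes at most $5D$ proposals. Only these proposals can be redirected
from $w$. Any proposal is redirected with conditional probability at most
$5D/n$, and then it goes to $w$ with probability at most $2/n$. So the
conditional probabilities of spoiling $w$ sum to at most
\begin{equation}\label{eq:eta}
\eta:=\Bigl(\frac{20T}n+1\Bigr)5D\,\frac\gamma n
+5T\gamma\,\frac{5D}n\,\frac2n=\tO(n^{-1/3}).
\end{equation}

A draw at $w$ \emph{touches} $w$, and also the new recipient if it is used and
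redirected. Given the past and its grade, it touches a fixed vertex with
probability at most $3/n$. Two good draws form a \emph{critical pair} if they
belong to the same round, or if they have the same grade and touch a common
vertex. The expected number of critical pairs is
\begin{equation}\label{eq:pairs}
O\Bigl(Tp\gamma^2+\frac{T^2\gamma}{kn}\Bigr)=\tO(1).
\end{equation}

\begin{claim}\label{cl:spoiled}
W.h.p.\ no vertex touched by a draw of a critical pair is ever spoiled.
\end{claim}
\begin{proof}
A pair touches at most four vertices. By Lemma~\ref{lem:adapted},
\eqref{eq:eta}, and \eqref{eq:pairs}, the probability that a vertex is spoiled
after the second draw of a critical pair touching it is $\tO(\eta)=o(1)$.

It remains to consider vertices spoiled by the second draw or earlier. By
\eqref{eq:eta} and Markov's inequality, w.h.p.\ at most $n^{0.7}$ vertices are
ever spoiled. Since $T\gamma/n=O(L^7)$, w.h.p.\ every vertex is touched by at
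most $L^8$ good draws. So we need only count draws made while these two bounds
hold. Call a draw \emph{suspicious} if it is redirected or is at an already
spoiled vertex. This has conditional probability at most
$(5D+n^{0.7})/n\le2n^{-0.3}$, even given the grades of all draws in its round.

Suppose that the pair lies in one round. Then this round contains two good
draws and a suspicious draw. The expected number of such rounds is
$O(Tp\gamma^2n^{-0.3})=o(1)$.

Suppose that the two draws have the same grade and touch a common vertex. Then
the second draw is suspicious. Indeed, otherwise the common vertex is still
unspoiled, so neither draw was redirected and no other vertex is touched. Now
expose the vertices touched by a draw before its grade. The grade agrees with
that of an earlier good draw touching one of these vertices with probability at
most $2L^8/k$. The expected number of such suspicious draws is
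$O(Tn^{-0.3}L^8/k)=o(1)$.
\end{proof}

\begin{claim}\label{cl:regular}
The following statements hold w.h.p.
\begin{description}
\item[(F1)] At every vertex of $V_2$, there is a good single draw before time
$1/a$ that is not redirected.
\item[(F2)] If two good draws at $w$ have the same grade, then all good draws
at $w$ are single.
\item[(F3)] A round with two good draws is double. If one of its draws is at
$w$, then all other good draws at $w$ are single.
\end{description}
\end{claim}
\begin{proof}
The number of good single draws at $w$ before time $1/a$ is Poisson with mean
at least $L/2$. So w.h.p.\ it is at least four for every $w$. By
Lemma~\ref{lem:adapted}, the probability that some vertex is spoiled four times
is at most $n\eta^4=o(1)$. This proves (F1).

The expected number of good draws that are not single is
$O(Tp\gamma)=\tO(\sqrt n)$. The expected number of these that are equal to
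another draw is $\tO(\sqrt n)\cdot5T/(nk)=\tO(n^{-1/2})$. The expected number
that share their vertex with two equal good single draws is
$\tO(\sqrt n)\cdot T^2\gamma/(kn^2)=\tO(n^{-1/2})$. This proves (F2).

The expected number of exceptional rounds with two good draws is
$O(T\delta p\gamma^2)=\tO(\delta)$. There are $\tO(1)$ double rounds with two
good draws in expectation. For each, the two draws are at the same vertex with
probability $1/n$. A good non-single draw of another round is at one of their
vertices with probability $O(Tp\gamma/n)=\tO(n^{-1/2})$. This proves (F3).
\end{proof}

Assume the conclusions of Claims~\ref{cl:abort}--\ref{cl:regular}, and let $u$
be as in (D2). By Claim~\ref{cl:size}, all draws of the single and double
rounds up to time $u$ have been used. By (F1), every vertex of $V_2$ has
received a good proposal. So all best proposals are good.

A vertex $w$ holds no proposal exactly when two good proposals tie for the best
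grade at $w$. An interval of Type~1 from $w$ covers $u$ exactly when two good
draws tie for the best grade among the single draws at $w$ up to time $u$.
Either condition gives a critical pair touching $w$. Then $w$ is unspoiled, and
by (F2), the good proposals to $w$ are exactly the good single draws at $w$ up
to time $u$. Hence the two conditions are equivalent. Moreover, the tie is not
mixed.

Next, suppose that a round has two held proposals, or that it gives an interval
of Type~2 covering $u$. In either case, it contains a critical pair. So it is
double, and both its vertices are unspoiled. By (F3), the other good proposals
to these vertices are exactly the good single draws at them up to time $u$.
Hence these two conditions are also equivalent. Together with (C1), this proves
(D2).

Since the simulation is not aborted, the algorithm does not fail up to time
$a$, and each round has at most five proposals. We have just excluded mixed
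ties at times in $[1/a,a]$. Before time $1/a$, w.h.p.\ there are at most
$10n^{3/2}/a$ proposals. Each has the same grade as the previous best proposal
to its recipient with conditional probability at most $1/k$. So a tie for a
best grade occurs before time $1/a$ with probability at most
$10\lambda/a+o(1)=o(1)$. This proves (D1). \qed

\section{Thresholds}\label{sec:thresholds}

Theorems~\ref{thm:coarse} and~\ref{thm:fine} together prove \eqref{eq:main}.
We now derive the thresholds stated in the introduction.

\begin{corollary}
Fix $\varepsilon>0$. A strongly stable matching exists w.h.p.\ if
$k\le(1-\varepsilon)\sqrt{2n/\log n}$ or $k/n^{3/2}\to\infty$. W.h.p.\ none
exists if $k\ge(1+\varepsilon)\sqrt{2n/\log n}$ and $k=o(n^{3/2})$. If
$n/k^2=\frac12\log n+\log\log n+x+o(1)$ for a fixed real number $x$, then the
probability of existence tends to $\exp(-e^{-2x}/4)$.
\end{corollary}
\begin{proof}
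Take $q=0$. For $k\le2\sqrt n$, the quantity $\theta=nc^2e^{-2c}$ tends to $0$,
$\infty$, and $e^{-2x}/4$ in the three statements, respectively, and
Theorem~\ref{thm:coarse} applies. For $k>2\sqrt n$, use Theorem~\ref{thm:fine}
and Lemma~\ref{lem:phi}.
\end{proof}

\begin{corollary}
Assume that $q\sqrt n\log n\to\infty$, which includes the case $q=1$ of
super-stability. Then $P(n,k,q)=\Phi(n^{3/2}/k)+o(1)$ for all $k$. In
particular, a non-uniformly stable matching exists w.h.p.\ if and only if
$k/n^{3/2}\to\infty$, and w.h.p.\ none exists if and only if $k=o(n^{3/2})$.
\end{corollary}
\begin{proof}
Let $k\le2\sqrt n$. If $\theta$ had a bounded subsequence, then
\eqref{eq:critical} would give $q=O(1/(\sqrt n\log n))$ along a subsequence.
Thus, $\theta\to\infty$. Since $\lambda\ge n/2$, both $P(n,k,q)$ and
$\Phi(\lambda)$ are $o(1)$. For $k>2\sqrt n$, the formula is
Theorem~\ref{thm:fine}. The last sentence follows from Lemma~\ref{lem:phi}.
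\end{proof}

\begin{thebibliography}{99}

\bibitem{AKL17}
I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno.
Unbalanced random matching markets: The stark effect of competition.
\emph{Journal of Political Economy}, 125:69--98, 2017.

\bibitem{BF85}
B.~Bollob\'as and A.~M. Frieze.
On matchings and Hamiltonian cycles in random graphs.
\emph{Annals of Discrete Mathematics}, 28:23--46, 1985.

\bibitem{ER64}
P.~Erd\H{o}s and A.~R\'enyi.
On random matrices.
\emph{Publications of the Mathematical Institute of the Hungarian Academy of
Sciences}, 8:455--461, 1964.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Irving94}
R.~W. Irving.
Stable marriage and indifference.
\emph{Discrete Applied Mathematics}, 48:261--272, 1994.

\bibitem{IMS00}
R.~W. Irving, D.~F. Manlove, and S.~Scott.
The hospitals/residents problem with ties.
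In \emph{Proceedings of SWAT 2000}, pages 259--271, 2000.

\bibitem{JLR00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{Kamiyama24}
N.~Kamiyama.
Non-uniformly stable matchings.
arXiv:2408.16271, 2024.

\bibitem{Kamiyama26}
N.~Kamiyama.
Non-uniformly stable common independent sets.
arXiv:2601.11153, 2026.

\bibitem{Knuth97}
D.~E. Knuth.
\emph{Stable Marriage and Its Relation to Other Combinatorial Problems}.
American Mathematical Society, 1997.

\bibitem{KMP90}
D.~E. Knuth, R.~Motwani, and B.~Pittel.
Stable husbands.
\emph{Random Structures \& Algorithms}, 1:1--14, 1990.

\bibitem{LP17}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Mandelbrot72}
B.~B. Mandelbrot.
Renewal sets and random cutouts.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
22:145--157, 1972.

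\bibitem{OM}
S.~Olaosebikan and D.~Manlove.
Super-stability in the student-project allocation problem with ties.
arXiv:1805.09887, 2018.

\bibitem{Pittel89}
B.~Pittel.
The average number of stable matchings.
\emph{SIAM Journal on Discrete Mathematics}, 2:530--549, 1989.

\bibitem{Pittel92}
B.~Pittel.
On likely solutions of a stable marriage problem.
\emph{Annals of Applied Probability}, 2:358--401, 1992.

\bibitem{Pittel17}
B.~Pittel.
On likely solutions of the stable matching problem with unequal numbers of men
and women.
arXiv:1701.08900, 2017.

\bibitem{PI94}
B.~Pittel and R.~W. Irving.
An upper bound for the solvability probability of a random stable roommates
instance.
\emph{Random Structures \& Algorithms}, 5:465--486, 1994.

\bibitem{Shepp72}
L.~A. Shepp.
Covering the line with random intervals.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
23:163--170, 1972.

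\bibitem{Wilson72}
L.~B. Wilson.
An analysis of the stable marriage assignment algorithm.
\emph{BIT}, 12:569--575, 1972.

\end{thebibliography}

\end{document}
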